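\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[utf8]{inputenc}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tlo}{\underline{\theta}}
\newcommand{\thi}{\overline{\theta}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\begin{document}

\title{Cursed Job Market Signaling with Many Types\\ and Coarse Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study equilibrium selection in Spence's signaling game when the firm is partially cursed. Lin and Tan select the Riley outcome with two types and a continuum of education levels. Under single crossing, we allow any compactly supported type distribution and any closed set of education levels containing zero. Every equilibrium satisfying a cursed D1 criterion gives each type at least a generalized Riley payoff and at most an explicit amount more. With finitely many types, payoffs are unique, and the outcome is generically unique, when the gaps between education levels are below a sharp threshold. For finitely many types we also prove Lin and Tan's conjecture on separation in rich message spaces, and we show by example that it fails once the refinement is imposed. Finally, we bound the effect of coarse credentials on wage compression when ability has a density bounded away from zero and infinity.
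\end{abstract}

\section{Introduction}

Workers differ in many degrees of ability, but credentials come in steps, such as years of schooling, diplomas and degrees. The selection theory for the signaling model of \citet{spence} usually sets these steps aside. Its main argument is that the ablest worker in a pool can leave it by acquiring slightly more education. When the next credential is some distance away, leaving may not be worth the cost.

This difficulty is more serious when the firm is \emph{cursed} in the sense of \citet{er}, so that it underestimates how much education reveals and rewards each credential less. \citet{lt} analyze such a firm using the Cursed Sequential Equilibrium (CSE) of \citet{flp}, in which $\chi\in[0,1]$ measures cursedness. Their main selection result (their Proposition 5) concerns two types and the message space $\R_+$. It states that for every $\chi<1$, a cursed intuitive criterion selects the least-cost separating outcome of \citet{riley}. They show that uniqueness can fail with two messages. They also ask whether the predictions approach the continuous benchmark as messages are added, and conjecture that the set of $\chi$ supporting separation grows to $[0,1)$.

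What is selected when there are many types and the message space has gaps? In Section \ref{sec:model}, we set up the game for any compactly supported prior, any closed set $M\ni0$ of education levels, and any continuous, increasing and unbounded cost with strict single crossing. Throughout, $\chi<1$.

In Section \ref{sec:d1}, we replace the cursed intuitive criterion, which is too weak in this setting, by a cursed version of the D1 criterion of \citet{bs} and \citet{ck}. We then define a \emph{Riley payoff} $r_M$ for each message space. Our main result (Proposition \ref{prop:main}) is that refined equilibria exist and that their payoffs $u$ always satisfy
\[
r_M\le u\le r_M+(1-\chi)\Omega ,
\]
where $\Omega$ is computed from the primitives and measures the pools that the gaps in $M$ could sustain. With finitely many types, $\Omega$ is zero as soon as the gaps fall below an explicit threshold. Payoffs are then unique, and so is the outcome for all but countably many $\chi$. A single gap at the threshold can destroy uniqueness (Proposition \ref{prop:unique}). Below the threshold, cursedness weakly lowers the expected cost of education (Corollary \ref{cor:cost}).

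The closest earlier results are those of \citet{cs}, who prove that D1 selects a unique outcome with finitely many types and a continuum of signals, and \citet{ramey}, who allows an interval of types. Cursedness amounts to a rescaling of costs in this game, so for $M=\R_+$ and those type spaces our conclusion is essentially theirs. \citet{manelli} proves existence and limit theorems for refined equilibria of infinite signaling games, and our existence and convergence statements are of the same kind. Our contribution is the payoff formula, the bounds and the sharp threshold for message spaces with gaps. To our knowledge, these are new even for $\chi=0$.\footnote{\citet{dilme} develops stability-based selection for finite games, including signaling games. \citet{fk} measure the waste in the separating equilibrium with a continuum of signals. \citet{whitmeyer} lets a designer choose coarse labels, whereas we take the credentials as given.}

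In Section \ref{sec:rich}, we show that refined outcomes converge to the Riley outcome as the message space becomes dense, and we prove the conjecture of \citet{lt} for any finite number of types (Proposition \ref{prop:rich}). The conjecture is false for refined equilibria. With the linear costs of their numerical example, the selected outcome on a fine uniform grid is separating for only about half of the values of $\chi$. Section \ref{sec:experiment} illustrates the results in the experimental game of \citet{kmn}.

Finally, Section \ref{sec:wage} considers a continuum of types with a density bounded away from zero and infinity. With quadratic costs and a grid of step $h$, the ability that education leaves unrevealed is of exact order $\min\{1,h/\sqrt{1-\chi}\}$ in every refined equilibrium (Proposition \ref{prop:wage}).

\section{Cursed Sequential Equilibrium with General Types and Messages}
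\label{sec:model}

A worker privately observes a productivity $\theta$ drawn from a prior $F$. The support $\Theta\subset\R_+$ of $F$ is compact, with smallest and largest elements $\theta_L<\theta_H$. The worker chooses an education level $e$ from a closed set $M\subseteq\R_+$ containing $0$, and obtains $w-c(e|\theta)$. The firm sets the wage $w$ equal to its expectation of $\theta$. The cost $c$ is continuous on $\R_+\times\Theta$ and satisfies:
\begin{itemize}
\item[(i)] $c(0|\theta)=0$;
\item[(ii)] $c(\cdot|\theta)$ is strictly increasing and unbounded;
\item[(iii)] for $a<b$, the increment $c(b|\theta)-c(a|\theta)$ is strictly decreasing in $\theta$ (single crossing).
\end{itemize}
The assumptions of \citet{lt} imply these. We need neither differentiability nor convexity.

Fix $\chi\in[0,1)$. In a finite game, a $\chi$-cursed posterior is the mixture of the prior and the Bayesian posterior with weights $\chi$ and $1-\chi$ \citep[Proposition 1]{lt}. At an unused message, every distribution is a limit of Bayesian posteriors. The following definition therefore agrees with $\chi$-CSE in finite games and extends it to our setting. Let
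\[
v(\theta)=\chi\E[\theta]+(1-\chi)\theta
\]
be the wage that a cursed firm pays when education identifies the type as $\theta$.

\begin{definition}
A $\chi$-CSE consists of measurable kernels $\sigma(\cdot|\theta)\in\Delta(M)$ and $\nu(\cdot|e)\in\Delta(\Theta)$ such that:
\begin{itemize}
\item[1.] $\nu$ is a conditional distribution of $\theta$ given $e$ under the joint law $Q$ induced by $F$ and $\sigma$;
\item[2.] the firm's belief is $\chi F+(1-\chi)\nu(\cdot|e)$, so that it pays $w(e)=\int v\,d\nu(\cdot|e)$;
\item[3.] every type $\theta$ assigns probability one to maximizers of $w(e)-c(e|\theta)$ over $M$.
\end{itemize}
\end{definition}

We call $Q$ the \emph{outcome} and write $u(\theta)$ for the payoff of type $\theta$. An equilibrium is \emph{separating} if $w(e)=v(\theta)$ almost surely. Wages lie in $[v(\theta_L),v(\theta_H)]$, so $u\ge v(\theta_L)$ and every optimal message lies in the compact set
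\[
K=\{e\in M: c(e|\theta_H)\le(1-\chi)(\theta_H-\theta_L)\}.
\]
It follows that $|u(\theta)-u(\theta')|\le\max_{e\in K}|c(e|\theta)-c(e|\theta')|$, so $u$ is continuous.

\begin{remark}
Subtracting $\chi\E[\theta]$ from payoffs and dividing by $1-\chi$ gives the standard Spence game with cost $c/(1-\chi)$. This is a case of the virtual game of \citet{er}. Raising $\chi$ thus makes every gap in $M$ more expensive to cross.
\end{remark}

\section{Cursed D1 Criterion}
\label{sec:d1}

Given an equilibrium, let
\[
\rho(e,\theta)=u(\theta)+c(e|\theta),\qquad
W(e)=\min_{\theta\in\Theta}\rho(e,\theta),\qquad
\Theta(e)=\argmin_{\theta\in\Theta}\rho(e,\theta).
\]
Type $\theta$ gains from choosing $e$ exactly when the wage exceeds $\rho(e,\theta)$. Thus $\Theta(e)$ is the set of types most willing to choose $e$.

\begin{definition}
A $\chi$-CSE satisfies the $\chi$-cursed D1 criterion if $\nu(\cdot|e)$ is concentrated on $\Theta(e)$ at every message $e$ that has probability zero and satisfies $W(e)<v(\theta_H)$. We then call it a refined equilibrium.
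\end{definition}

As in the cursed intuitive criterion, excluded types keep only the weight $\chi F$ that cursedness forces on them. For $\chi=0$, this is the usual D1 criterion. Appendix B shows why the cursed intuitive criterion does not suffice.

Two objects describe the refined payoffs. The first is a Riley payoff that is defined even when no separating equilibrium exists. For types $s<t$, let
\begin{equation}\label{eq:T}
T_{s,t}(x)=\max_{e\in M}\Big[\min\{v(t),\;x+c(e|s)\}-c(e|t)\Big].
\end{equation}
This is the best payoff for type $t$ from a wage of at most $v(t)$ that does not attract a type $s$ whose payoff is $x$.

\begin{definition}
A chain to $\theta$ is a finite sequence of types $\theta_L=t_1<\dots<t_n=\theta$. Its value is $x_n$, where $x_1=v(\theta_L)$ and $x_i=T_{t_{i-1},t_i}(x_{i-1})$. The Riley payoff $r_M(\theta)$ is the infimum of the values of all chains to $\theta$. We write $R=r_{\R_+}$.
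\end{definition}

For finite $\Theta$, the infimum is attained by the chain containing every type up to $\theta$ (Lemma \ref{lem:riley}), and $R$ is the usual least-cost separating payoff. Solving one constrained problem per type, from the bottom up, follows \citet{riley}, \citet{cs} and \citet{gsw}. In (\ref{eq:T}), a type facing a gap can either cross it or stay below it and accept a wage below $v(t)$.

The second object records the pools that a gap could sustain. For $a\in M$, let $a^+=\inf\{e\in M:e>a\}$, with $\inf\emptyset=\infty$ and $c(\infty|\theta)=\infty$.

\begin{definition}
A pool is a pair of types $s<t$ with $F([s,t))>0$ and $F((s,t])>0$. Its mean is $m(s,t)=\E[\theta\,|\,s\le\theta\le t]$. It is viable if some $a\in M$ satisfies
\begin{equation}\label{eq:viable}
c(a|s)\le(1-\chi)\big(m(s,t)-\theta_L\big)
\quad\text{and}\quad
c(a^+|t)-c(a|t)\ge(1-\chi)\big(t-m(s,t)\big).
\end{equation}
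Let $\Omega$ be the supremum of $m(s,t)-s$ over viable pools, with $\Omega=0$ if there are none.
\end{definition}

The first inequality says that the lowest member of the pool can afford $a$. The second says that the highest member would not gain by moving to the next message, even if identified there. We measure the coarseness of $M$ by
\[
\delta=\sup_{a\in K}\big[c(a^+|\theta_L)-c(a|\theta_L)\big]\in[0,\infty].
\]

\begin{proposition}\label{prop:main}
For every $F$, $M$ and $c$ as in Section \ref{sec:model} and every $\chi<1$, a refined equilibrium exists. In every refined equilibrium, every type $\theta$ obtains
\[
r_M(\theta)\;\le\;u(\theta)\;\le\;r_M(\theta)+(1-\chi)\Omega .
\]
Moreover, $R(\theta)-\delta\le r_M(\theta)\le R(\theta)$.
\end{proposition}

The loss from coarse credentials does not accumulate across types. However many types there are, none falls short of the continuous benchmark by more than the cost $\delta$ of one gap. The upper bound is attained with $\Omega>0$ in Section \ref{sec:experiment}.

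When no pool is viable, the two bounds coincide. To state the resulting selection for finite $\Theta=\{\theta_1<\dots<\theta_n\}$, let $p_i=F(\{\theta_i\})$ and $m_i=m(\theta_{i-1},\theta_i)$. The \emph{gap condition} is that for every $i\ge2$ and every $a\in M$ with $c(a|\theta_{i-1})\le(1-\chi)(m_i-\theta_1)$,
\begin{equation}\label{eq:G}
c(a^+|\theta_i)-c(a|\theta_i)\;<\;(1-\chi)\,\frac{p_{i-1}}{p_{i-1}+p_i}\,(\theta_i-\theta_{i-1}).\tag{G}
\end{equation}

\begin{proposition}\label{prop:unique}
Let $\chi<1$.
\begin{itemize}
\item[1.] If $M=\R_+$, the refined outcome is unique. It is separating, and $c(e|\theta)=v(\theta)-R(\theta)$ almost surely.
\item[2.] If $\Theta$ is finite and the gap condition holds, then $u=r_M$ in every refined equilibrium. Suppose also that $\chi$ lies outside a countable set determined by $\Theta$, $M$ and $c$. Then for each $i\ge2$ the problem $T_{\theta_{i-1},\theta_i}(r_M(\theta_{i-1}))$ has a unique maximizer $e_i$, and the refined outcome is unique. The messages used are $0=e_1<\dots<e_n$, with wages $w_i=r_M(\theta_i)+c(e_i|\theta_i)$. Type $\theta_i$ chooses $e_{i+1}$ with probability $q_i$ and $e_i$ otherwise, where $q_n=0$ and
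\begin{equation}\label{eq:q}
p_{i-1}q_{i-1}\big(w_i-v(\theta_{i-1})\big)=p_i(1-q_i)\big(v(\theta_i)-w_i\big).
\end{equation}
\item[3.] For every finitely supported prior, every cost and every $i\ge2$, there is a message space $\R_+\setminus(a,b)$ such that the two sides of \eqref{eq:G} are equal at $(i,a)$ and there are two refined equilibria with different payoffs.
\end{itemize}
\end{proposition}

With two types, part 1 gives $e_L=0$ and $c(e_H|\theta_L)=(1-\chi)(\theta_H-\theta_L)$, the outcome in Proposition 5 of \citet{lt}. Part 2 shows that unique selection needs neither two types nor a continuum of messages. For linear costs $c(e|\theta_i)=k_ie$, with $k_1>\dots>k_n>0$, parts 2 and 3 identify the critical gap length
\[
h^*=(1-\chi)\min_{i\ge2}\frac{p_{i-1}(\theta_i-\theta_{i-1})}{(p_{i-1}+p_i)\,k_i}.
\]
Refined payoffs are unique on every $M$ with $a^+-a<h^*$ for all $a\in M$, and one suitably placed gap of length $h^*$ destroys uniqueness. The threshold is sharp in this sense. We do not claim that every violation of the gap condition produces multiplicity.

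The efficiency gain from cursedness found by \citet{lt} also extends.

\begin{corollary}\label{cor:cost}
Let $D=\E[v(\theta)-r_M(\theta)]$. In every refined equilibrium, the expected cost of education lies in $[D-(1-\chi)\Omega,\,D]$. In particular, it equals $D$ when no pool is viable. The quantity $D$ weakly decreases when $\chi$ increases or $M$ is enlarged. The levels $e_i$ in part 2 of Proposition \ref{prop:unique} weakly decrease in $\chi$.
\end{corollary}

\section{Richness of the Message Space}
\label{sec:rich}

We now turn to the question and the conjecture in Section 4 of \citet{lt}. Say that message spaces $M_j$ \emph{become dense} if the distance from $e$ to $M_j$ tends to zero for every $e\ge0$. Let $\mathcal X(M)$ be the set of $\chi\in[0,1)$ for which a separating $\chi$-CSE exists. Let $\mathcal X^*(M)$ be the set for which a separating refined equilibrium exists.

\begin{proposition}\label{prop:rich}
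Let $M_j$ become dense.
\begin{itemize}
\item[1.] For every prior and every fixed $\chi<1$, along any sequence of refined equilibria on $M_j$, payoffs converge uniformly to $R$ and outcomes converge weakly to the refined outcome on $\R_+$.
\item[2.] If $\Theta$ is finite, then $M\subseteq M'$ implies $\mathcal X(M)\subseteq\mathcal X(M')$. Moreover, for every $\bar\chi<1$, we have $[0,\bar\chi]\subseteq\mathcal X(M_j)$ for all large $j$.
\item[3.] Let $\Theta$ be finite, $c(e|\theta_i)=k_ie$ and $M=\{0,h,2h,\dots\}$. As $h\to0$, the Lebesgue measure of $\mathcal X^*(M)$ has limit superior at most $\min_{i\ge2}(1-k_i/k_{i-1})<1$. If the numbers $(\theta_i-\theta_{i-1})/k_{i-1}$, $i\ge2$, are linearly independent over the rationals, the measure converges to
\[
\prod_{i=2}^n\Big(1-\frac{k_i}{k_{i-1}}\Big).
\]
\end{itemize}
\end{proposition}

Part 2 proves the conjecture, with richer message spaces ordered by inclusion. Part 3 shows that it does not carry over to the selected equilibrium. With two types the independence condition is automatic, and for $c(e|\theta)=e/\theta$ and $\Theta=\{1,2\}$ the limit is $1/2$. For the other values of $\chi$, the high type prefers the grid point just below the Riley level, where the low type occasionally imitates. By part 1, the probability of imitation vanishes with the grid step.

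\section{The Experimental Game of \citet{kmn}}
\label{sec:experiment}

In this game, types 10 and 50 are equally likely, costs are $45e$ and $9e$, and $M=\{0,1\}$. The gap condition reads $9<20(1-\chi)$, or $\chi<11/20$. This is the uniqueness threshold that \citet{lt} compute directly. For $\chi\ge11/20$, we have $\Omega=20$ and pooling at zero is a refined equilibrium. It gives the low type $30=r_M(\theta_L)+(1-\chi)\Omega$, attaining the upper bound in Proposition \ref{prop:main}.

\citet{lt} also list the pure-strategy equilibria for $M=\{0,\frac23,1\}$. Here the gap condition holds for $\chi<7/10$, and
\[
r_M(\theta_H)-v(\theta_L)=\max\big\{0,\;\min\{40(1-\chi),30\}-6,\;40(1-\chi)-9\big\}.
\]
Proposition \ref{prop:unique} selects separation at $e=1$ for $\chi<7/40$, and separation at $e=\frac23$ for $1/4\le\chi<7/10$. For $7/40<\chi<1/4$, the high type chooses $\frac23$ and the low type imitates with probability $(1-4\chi)/3$. Thus the information transmitted is not monotone in cursedness, although the expected cost of education is monotone over this range.

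\section{Application: Wage Compression with Coarse Credentials}
\label{sec:wage}

With a continuum of types, \citet{lt} derive the compressed wage schedule $v(\theta)$ from the separating equilibrium on $\R_+$. On a grid, no separating equilibrium exists. The next result shows how closely every refined equilibrium follows their schedule.

\begin{proposition}\label{prop:wage}
Let $\Theta=[\theta_L,\theta_H]$ with $\theta_L>0$, and let $F$ have a density with $0<f_{\min}\le f\le f_{\max}<\infty$. Set $\kappa=\sqrt{f_{\max}/f_{\min}}$, and let $\chi<1$.
\begin{itemize}
\item[1.] For every $c$ and $M$, every refined equilibrium satisfies $-\delta\le u(\theta)-R(\theta)\le\kappa\delta$ for all $\theta$, and $-\delta\le w(e)-v(\theta)\le\kappa\delta$ almost surely.
\item[2.] If $c(e|\theta)=e^2/\theta$ and $M=\{0,h,2h,\dots\}$, every refined equilibrium satisfies
\[
C_1\min\Big\{1,\frac{h}{\sqrt{1-\chi}}\Big\}\;\le\;\E\big|\theta-\E[\theta|e]\big|\;\le\;C_2\min\Big\{1,\frac{h}{\sqrt{1-\chi}}\Big\},
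\]
where $C_1,C_2>0$ depend only on $\theta_L,\theta_H,f_{\min},f_{\max}$. The lower bound holds in every $\chi$-CSE.
\end{itemize}
\end{proposition}

\citet{lt} observe that as $\chi\to1$, ability is fully revealed at a vanishing cost. Part 2 gives the exact requirement for this revelation on a grid: the error tends to zero if and only if $h/\sqrt{1-\chi}\to0$.

\appendix
\renewcommand{\thesection}{Appendix \Alph{section}}

\section{Omitted Proofs}

\subsection*{Preliminaries}

Write $\lambda=1-\chi$. For any continuous $u:\Theta\to\R$, define $\rho$, $W$ and $\Theta(e)$ for all $e\ge0$ as in Section \ref{sec:d1}. Let $\tlo(e)=\min\Theta(e)$ and $\thi(e)=\max\Theta(e)$. The function $W$ is continuous and $\Theta(\cdot)$ has a closed graph. Hence $\tlo$ is lower semicontinuous and $\thi$ is upper semicontinuous.

By single crossing, $\rho(e,s)-\rho(e,t)$ is strictly increasing in $e$ whenever $s<t$. Therefore
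\begin{equation}\label{eq:mono}
a<b\quad\Longrightarrow\quad\thi(a)\le\tlo(b).\tag{A.1}
\end{equation}
In particular, $\Theta(e)$ is a singleton for all but countably many $e$, and for all but finitely many $e$ when $\Theta$ is finite.

\begin{lemma}\label{lem:char}
Let $u$ be continuous, and let $Q$ be a compactly supported law on $\Theta\times M$ with first marginal $F$. Then $u$ and $Q$ are the payoffs and outcome of a refined equilibrium if and only if:
\begin{itemize}
\item[(a)] $\theta\in\Theta(e)$ almost surely;
\item[(b)] $\E_Q[v(\theta)|e]=W(e)$ almost surely;
\item[(c)] $v(\tlo(e))\le W(e)$ for every $e\in M$.
\end{itemize}
\end{lemma}

\noindent\emph{Proof:} In equilibrium, $w\le W$ on $M$. If $e$ is optimal for $\theta$, then $w(e)=\rho(e,\theta)=W(e)$. This gives (a) and (b). Condition (c) is immediate when $W(e)\ge v(\theta_H)$. Otherwise $\nu(\cdot|e)$ is concentrated on $\Theta(e)$, by Bayes' rule or by the criterion, so $v(\tlo(e))\le w(e)\le W(e)$.

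Conversely, let $\nu$ be a conditional distribution under $Q$. By (a) and (b), on a Borel set of messages of probability one, $\nu(\cdot|e)$ is concentrated on $\Theta(e)$ and yields the wage $W(e)$. At every other message, redefine $\nu(\cdot|e)$ as the mixture of $\tlo(e)$ and $\thi(e)$ that yields the wage $\min\{W(e),v(\thi(e))\}$. This is possible by (c), and it is measurable.

Now $\nu(\cdot|e)$ is concentrated on $\Theta(e)$ and $w(e)=\min\{W(e),v(\thi(e))\}$ for every $e\in M$. So no type $\theta$ can obtain more than $u(\theta)$. The closed set $\{(\theta,e):\theta\in\Theta(e),\,W(e)\le v(\thi(e))\}$ has probability one and hence contains the support of $Q$. On that support, $w(e)-c(e|\theta)=u(\theta)$. The support is compact, so it projects onto $\Theta$. Let $\sigma$ be a conditional distribution of $e$ given $\theta$. On the null set of types for which it is not concentrated on the support, let $\theta$ send the smallest $e$ with $(\theta,e)$ in the support. Then $(\sigma,\nu)$ is a refined equilibrium. $\blacksquare$

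\medskip

In any equilibrium, almost surely $\theta\in\Theta(e)$ and $\nu(\cdot|e)$ is concentrated on $\Theta(e)$. Only countably many of these sets are not singletons. Hence, almost surely,
\begin{equation}\label{eq:dich}
w(e)=v(\theta),\quad\text{or}\quad e\text{ has positive probability and }\tlo(e)<\thi(e).\tag{A.2}
\end{equation}

\begin{lemma}\label{lem:pool}
In a refined equilibrium, let $e$ have positive probability and let $t=\thi(e)$. Then
\[
v(t)-w(e)\le c(e^+|t)-c(e|t).
\]
If $(s,t)$ is a pool and $s$ sends $e$ with probability one, then $w(e)\le v(m(s,t))$ and the pool is viable.
\end{lemma}

\noindent\emph{Proof:} For any message $b>e$, (\ref{eq:mono}) and (c) give
\[
v(t)\le v(\tlo(b))\le W(b)\le\rho(b,t)=w(e)+c(b|t)-c(e|t).
\]
Taking the infimum over $b$ proves the first claim.

By (\ref{eq:mono}), $e$ is the only optimal message of each type strictly between $s$ and $t$. So all types in $[s,t)$ send $e$ with probability one, and no type above $t$ sends it. Add the missing mass at $t$ to the senders of $e$, and then remove the senders below $s$. Each operation weakly raises their mean, and the resulting mean is $m(s,t)$. Thus $w(e)\le v(m(s,t))$. With $a=e$, the first inequality in (\ref{eq:viable}) now follows from $u(s)\ge v(\theta_L)$, and the second from the first claim. $\blacksquare$

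\begin{lemma}\label{lem:riley}
Inserting a type into a chain weakly lowers its value. The difference $v(\theta)-r_M(\theta)$ does not depend on the probabilities of the types, and it weakly decreases when $\chi$ increases or $M$ is enlarged. Finally, $R-\delta\le r_M\le R$.
\end{lemma}

\noindent\emph{Proof:} Each $T_{s,t}$ is nondecreasing and satisfies $\min\{v(t),x\}\le T_{s,t}(x)\le v(t)$. So the value of a chain to $\theta$ lies in $[v(\theta_L),v(\theta)]$.

Let $s<\tau<t$, and let $y=T_{s,\tau}(x)$ be attained at $a$. For $e\ge a$, single crossing gives $y+c(e|\tau)\le x+c(e|s)$. For $e<a$, it gives
\[
y+c(e|\tau)-c(e|t)\le y+c(a|\tau)-c(a|t)\le\min\{v(t),x+c(a|s)\}-c(a|t).
\]
Hence $T_{\tau,t}(y)\le T_{s,t}(x)$, which proves the first claim.

Along a chain, the differences $d_i=v(t_i)-x_i$ satisfy $d_1=0$ and
\[
d_i=\min_{e\in M}\Big[c(e|t_i)+\max\{0,\;\lambda(t_i-t_{i-1})+d_{i-1}-c(e|t_{i-1})\}\Big].
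\]
Induction and a supremum over chains give the second claim. In particular, $r_M\le R$.

For the remaining bound, assume $\delta<\infty$. Fix a chain, with values $x_i$ on $M$ and $X_i$ on $\R_+$. The objective in (\ref{eq:T}) is the minimum of a strictly decreasing and a strictly increasing function of $e$. On $\R_+$ it peaks at the point $\hat e_i$ where they cross:
\begin{equation}\label{eq:peak}
X_i=v(t_i)-c(\hat e_i|t_i)=X_{i-1}+c(\hat e_i|t_{i-1})-c(\hat e_i|t_i).\tag{A.3}
\end{equation}
Since $X_i\ge v(\theta_L)$, the largest message not exceeding $\hat e_i$ belongs to $K$. So there is a message $b\ge\hat e_i$ with $c(b|t_i)-c(\hat e_i|t_i)\le\delta$. If $x_{i-1}\ge X_{i-1}-\delta$, then both
\[
v(t_i)-c(b|t_i)\ge X_i-\delta
\quad\text{and}\quad
x_{i-1}+c(b|t_{i-1})-c(b|t_i)\ge X_i-\delta .
\]
Thus $x_i\ge X_i-\delta$. Induction and an infimum over chains complete the proof. $\blacksquare$

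\subsection*{Proof of Proposition \ref{prop:main}}

The comparison of $r_M$ with $R$ is in Lemma \ref{lem:riley}. The rest of the proof has three steps.

\step{Step 1: The lower bound.}
Fix $\theta$ and $\varepsilon>0$. Cover $[\theta_L,\theta]$ by finitely many closed subintervals of length at most $\varepsilon$. Form a chain from the smallest and largest types in each subinterval that meets $\Theta$. For consecutive elements $s<t$ of this chain, every type above $s$ is at least $t-\varepsilon$. Fix such a pair and any $e\in M$.

If $\tlo(e)>s$, then (c) gives $v(t)-\varepsilon\le v(\tlo(e))\le W(e)\le\rho(e,t)$.

If $\tlo(e)\le s$, there is a message $b\ge e$ with $s\in\Theta(b)$. Indeed, take $b=e$ if $\tlo(e)=s$. Otherwise take any optimal message of $s$ and use (\ref{eq:mono}). Then $\rho(b,s)\le\rho(b,t)$, and single crossing gives $\rho(e,s)\le\rho(e,t)$.

In both cases, $\min\{v(t),\rho(e,s)+\varepsilon\}\le\rho(e,t)+\varepsilon$. Subtracting $c(e|t)$ and maximizing over $e$ gives
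\[
T_{s,t}(u(s)+\varepsilon)\le u(t)+\varepsilon .
\]
Since $v(\theta_L)\le u(\theta_L)$, induction shows that the value of the chain is at most $u(\theta)+\varepsilon$. Hence $r_M(\theta)\le u(\theta)$.

\step{Step 2: The upper bound.}
We claim that every type $s$ has a message $e\in K$ with
\begin{equation}\label{eq:good}
s\in\Theta(e)\quad\text{and}\quad\rho(e,s)\le v(s)+\lambda\Omega.\tag{A.4}
\end{equation}
The set of types with this property is closed, because $K$ is compact. Since $\Theta$ is the support of $F$, it suffices to prove the claim for almost every $s$. We may therefore assume that $\sigma(\cdot|s)$ is concentrated on optimal messages for which (\ref{eq:dich}) holds with $\theta=s$. We may also assume that $F([s,t))>0$ for every $t>s$. The types violating this are not atoms and are isolated from the right in $\Theta$, so they form a countable null set.

If one of these optimal messages pays at most $v(s)$, then (\ref{eq:good}) holds. Otherwise each of them has positive probability and a posterior mean above $s$, so that $\thi(e)>s$. By (\ref{eq:mono}), there is only one such message $e$, and $s$ sends it with probability one. With $t=\thi(e)$, we have $F((s,t])>0$, so $(s,t)$ is a pool. Lemma \ref{lem:pool} shows that it is viable and that
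\[
\rho(e,s)=w(e)\le v(m(s,t))\le v(s)+\lambda\Omega .
\]
This proves the claim.

For $s=\theta_L$, (\ref{eq:good}) gives $u(\theta_L)-\lambda\Omega\le v(\theta_L)$. For any types $s'<s$, it gives
\[
u(s)-\lambda\Omega\le\min\{v(s),\,u(s')-\lambda\Omega+c(e|s')\}-c(e|s)\le T_{s',s}\big(u(s')-\lambda\Omega\big).
\]
By induction, $u(\theta)-\lambda\Omega$ is at most the value of every chain to $\theta$.

\step{Step 3: Existence.}
We take a limit of logit equilibria \citep{mp}. \citet{ag} similarly use a perturbation to price untraded contracts. Let $K_j\subseteq K$ be increasing finite sets with $0\in K_j$, $|K_j|\le j$, and union dense in $K$. For $w\in[v(\theta_L),v(\theta_H)]^{K_j}$, set
\[
u_j(\theta)=\frac1j\log\sum_{e\in K_j}\exp\big(j[w(e)-c(e|\theta)]\big),\qquad
\sigma_j(e|\theta)=\exp\big(j[w(e)-c(e|\theta)-u_j(\theta)]\big).
\]
The map from $w$ to the vector of conditional expectations $\E[v(\theta)|e]$ under $\sigma_j$ is continuous. By Brouwer's theorem, it has a fixed point $w_j$. Let $u_j,\rho_j,W_j$ and the joint law $Q_j$ refer to this fixed point.

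The functions $u_j$ are uniformly bounded, equicontinuous and at least $v(\theta_L)$. Along a subsequence, $u_j\to u$ uniformly and $Q_j\to Q$ weakly on $\Theta\times K$. We verify the conditions of Lemma \ref{lem:char}.

Since $\sigma_j\le1$, we have $w_j(e)\le W_j(e)\le\rho_j(e,\theta)$. Also, $Q_j(\rho_j-w_j>\varepsilon)\le j\exp(-j\varepsilon)$. So $\E_{Q_j}[\rho_j-w_j]\to0$. It follows that $\E_Q[\rho-W]=0$, which is (a). For continuous $\phi$, it also follows that the identity $\E_{Q_j}[\phi(e)(v(\theta)-w_j(e))]=0$ passes to the limit as $\E_Q[\phi(e)(v(\theta)-W(e))]=0$. This is (b).

Fix $e\in\bigcup_jK_j$. The posterior at $e$ is proportional to $\exp(-j\rho_j(e,\theta))F(d\theta)$. Because $\rho_j\to\rho$ uniformly and $F$ has full support, this posterior assigns probability tending to one to every neighborhood of $\Theta(e)$. Therefore $v(\tlo(e))\le\liminf_jw_j(e)\le W(e)$. Lower semicontinuity of $\tlo$ extends the inequality to $K$. For $e\in M\setminus K$, we have $W(e)\ge v(\theta_L)+c(e|\theta_H)>v(\theta_H)$. This proves (c). $\blacksquare$

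\subsection*{Proof of Proposition \ref{prop:unique}}

\step{Step 1: The message space $\R_+$.}
Here $a^+=a$ for every $a$, so no pool is viable and $u=R$. At a message of positive probability, Lemma \ref{lem:pool} gives $w(e)\ge v(\thi(e))$, so the posterior is a point mass. With (\ref{eq:dich}), this gives $w(e)=v(\theta)$ almost surely. Hence $c(e|\theta)=v(\theta)-R(\theta)$, which determines $e$.

\step{Step 2: Finitely many types.}
The right side of \eqref{eq:G} equals $\lambda(\theta_i-m_i)$. If $(s,\theta_i)$ is viable, so is $(\theta_{i-1},\theta_i)$, because $m(s,\theta_i)\le m_i$ and $c(a|\theta_{i-1})\le c(a|s)$. The gap condition therefore excludes all viable pools, and $u=r_M$. Write $r_i=r_M(\theta_i)$. By Lemma \ref{lem:riley}, $r_i=T_{\theta_{i-1},\theta_i}(r_{i-1})$.

The objective in this problem strictly increases up to its peak and strictly decreases after it. Two maximizers must therefore be the endpoints $a<b$ of a gap in $M$ containing the peak. In that case,
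\[
z_i:=v(\theta_i)-r_{i-1}=c(b|\theta_i)+c(a|\theta_{i-1})-c(a|\theta_i).
\]
By Lemma \ref{lem:riley}, $z_i=\lambda(\theta_i-\theta_{i-1})+v(\theta_{i-1})-r_{i-1}$ is strictly decreasing in $\chi$. There are countably many gaps, so ties occur for at most countably many $\chi$. Exclude these values.

By (\ref{eq:dich}), the outcome is supported on finitely many messages. Let $a_i$ be the lowest message that $\theta_i$ sends with positive probability. If $\thi(a_i)>\theta_i$, then (\ref{eq:mono}) implies that $\theta_i$ sends only $a_i$, and Lemma \ref{lem:pool} produces a viable pool. So $\thi(a_i)=\theta_i$. By (\ref{eq:mono}), $a_1<\dots<a_n$, and only $\theta_{i-1}$ and $\theta_i$ can send $a_i$.

Let $e$ be any message of positive probability, and let $\theta_i$ be its highest sender. If $i=1$, then $w(e)=v(\theta_1)=r_1$, so $e=0$. If $i\ge2$, then
\[
r_i+c(e|\theta_i)=w(e)\le\min\{v(\theta_i),\,r_{i-1}+c(e|\theta_{i-1})\},
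\]
so $e$ is the unique maximizer $e_i$. Thus $a_i=e_i$, no other message is used, and $w(e_i)=w_i$. Bayes' rule at $e_i$ is (\ref{eq:q}). Since $\theta_i$ sends $e_i$ with positive probability, $w_i>v(\theta_{i-1})$. So (\ref{eq:q}) determines $q_{n-1},\dots,q_1$ in turn.

\step{Step 3: Sharpness.}
Let $0=\hat e_1<\dots<\hat e_n$ be the Riley levels on $\R_+$, given by (\ref{eq:peak}). If $i=2$, set $a=0$. If $i>2$, let $a>\hat e_{i-1}$ solve $R(\theta_{i-2})+c(a|\theta_{i-2})=v(m_i)$. In both cases,
\begin{equation}\label{eq:gain}
v(m_i)-c(a|\theta_{i-1})>R(\theta_{i-1}).\tag{A.5}
\end{equation}
For $i>2$, this follows from (\ref{eq:peak}) and single crossing. Let $b$ solve $c(b|\theta_i)-c(a|\theta_i)=\lambda(\theta_i-m_i)$, and put $M=\R_+\setminus(a,b)$. Consider two outcomes, in both of which each type $\theta_j$ with $j\le i-2$ sends $\hat e_j$.
\begin{itemize}
\item In the first, $\theta_{i-1}$ and $\theta_i$ both send $a$ and are paid $v(m_i)$.
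\item In the second, $\theta_{i-1}$ sends $\hat e_{i-1}$ and $\theta_i$ sends $\max\{b,\hat e_i\}$.
\end{itemize}
Every type $\theta_j$ outside the pool is paid $v(\theta_j)$. Each type $\theta_j$ with $j>i$ sends, successively, the level $e>b$ that solves $\rho(e,\theta_{j-1})=v(\theta_j)$.

Let $y_j$ be the point where $\rho(\cdot,\theta_{j-1})$ and $\rho(\cdot,\theta_j)$ cross, with $y_1=0$ and $y_{n+1}=\infty$. By construction, $y_j$ is the message of $\theta_j$, with one exception. In the second outcome, if $\hat e_i<b$, then $y_i\in(a,b)$. Indeed, $\rho(a,\theta_i)=v(m_i)>\rho(a,\theta_{i-1})$ by (\ref{eq:gain}), while $\rho(b,\theta_i)=v(\theta_i)<\rho(b,\theta_{i-1})$.

In both outcomes the $y_j$ are nondecreasing, so $\theta_j\in\Theta(e)$ for $y_j\le e\le y_{j+1}$. This gives (a) and (b). Every $e\in M$ in that interval satisfies $\rho(e,\theta_j)\ge v(\theta_j)$, except for $j=i$ and $e=a$ in the first outcome. There, $\theta_{i-1}\in\Theta(a)$ and $W(a)=v(m_i)>v(\theta_{i-1})$. So (c) holds, and both outcomes are refined. By (\ref{eq:gain}), they give $\theta_{i-1}$ different payoffs. $\blacksquare$

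\subsection*{Proof of Corollary \ref{cor:cost}}

Since $\E[w(e)]=\E[v(\theta)]$, the expected cost equals $\E[v(\theta)-u(\theta)]$. Proposition \ref{prop:main} and Lemma \ref{lem:riley} give the claims about $D$. The level $e_i$ is the unique maximizer of $\min\{z_i,c(e|\theta_{i-1})\}-c(e|\theta_i)$. This function has increasing differences in $(z_i,e)$, so $e_i$ is nondecreasing in $z_i$. Finally, $z_i$ decreases in $\chi$. $\blacksquare$

\subsection*{Proof of Proposition \ref{prop:rich}}

\step{Step 1: Convergence.}
The payoffs $u_j$ are uniformly bounded and equicontinuous, and the outcomes $Q_j$ are supported in a common compact set. So every subsequence has a further subsequence converging to some $(u,Q)$. Conditions (a) and (b) of Lemma \ref{lem:char} can be written as $\E[\rho-W]=0$ and $\E[\phi(e)(v(\theta)-W(e))]=0$ for all continuous $\phi$. They pass to the limit.

For $e\ge0$, choose $a_j\in M_j$ with $a_j\to e$. Any limit point $\theta$ of $\tlo_j(a_j)$ lies in $\Theta(e)$ and satisfies $v(\theta)\le W(e)$. This gives (c) on $\R_+$. So $(u,Q)$ comes from a refined equilibrium on $\R_+$, and Propositions \ref{prop:main} and \ref{prop:unique} identify it uniquely.

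\step{Step 2: The conjecture.}
A separating $\chi$-CSE on $M$ extends to $M'$ by concentrating $\nu(\cdot|e)$ on $\theta_L$ at each new message. Those messages pay $v(\theta_L)$ and attract no deviation.

For any $\chi<1$, single crossing lets us choose $0=a_1<\dots<a_n$ successively so that
\[
c(a_i|\theta_i)-c(a_{i-1}|\theta_i)<\lambda(\theta_i-\theta_{i-1})<c(a_i|\theta_{i-1})-c(a_{i-1}|\theta_{i-1}).
\]
These are the incentive constraints between adjacent types, and by single crossing they imply all the others. If the $a_i$ lie in the message space, they form a separating $\chi$-CSE, with $\nu$ concentrated on $\theta_L$ off the path. The strict inequalities persist under small changes in $\chi$ and $a_2,\dots,a_n$. So each $\chi$ has a neighborhood in $[0,1)$ contained in $\mathcal X(M_j)$ for all large $j$. Compactness of $[0,\bar\chi]$ gives the claim.

\step{Step 3: Refined separation on a grid.}
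Fix $\bar\chi<1$. For small $h$, the gap condition holds for all $\chi\le\bar\chi$. Let $\alpha_i=(\theta_i-\theta_{i-1})/k_{i-1}$, and let $\varphi_i$ be the fractional part of $\lambda\alpha_i/h$. Ignore the countably many $\chi$ with a tie or with some $\varphi_i=0$. By (\ref{eq:q}), the unique refined outcome is separating if and only if $w_i=v(\theta_i)$ for all $i$.

Suppose $w_{i-1}=v(\theta_{i-1})$, as is the case for $i=2$. The objective defining $e_i$ then peaks at $e_{i-1}+\lambda\alpha_i$. Rounding down to the grid loses $(k_{i-1}-k_i)\varphi_ih$ and gives $w_i<v(\theta_i)$. Rounding up loses $k_i(1-\varphi_i)h$ and gives $w_i=v(\theta_i)$. By induction, the outcome is separating if and only if
\[
\varphi_i>k_i/k_{i-1}\quad\text{for every }i\ge2.
\]
As $h\to0$, the measure of the set of $\chi\in[0,1)$ satisfying the $i$th inequality tends to $1-k_i/k_{i-1}$. For the joint event we use the theorem of \citet{weyl}: if the $\alpha_i$ are linearly independent over the rationals, the proportion of $\tau\in[0,N]$ for which $(\tau\alpha_i\bmod1)_i$ lies in a given box tends to the volume of the box as $N\to\infty$. Take $\tau=\lambda/h$ and $N=1/h$. The values $\chi>\bar\chi$ have measure $1-\bar\chi$, so letting $\bar\chi\to1$ proves both statements. $\blacksquare$

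\subsection*{Proof of Proposition \ref{prop:wage}}

For any $s<t$ and $m=m(s,t)$,
\[
\tfrac12f_{\min}(m-s)^2\le\int_s^m(m-\theta)\,dF=\int_m^t(\theta-m)\,dF\le\tfrac12f_{\max}(t-m)^2 .
\]
Thus $m-s\le\kappa(t-m)$. If the pool is viable at $a$, then $a\in K$ and $\lambda(t-m)\le\delta$. So $\lambda\Omega\le\kappa\delta$, and Proposition \ref{prop:main} gives the payoff bounds.

For the wage bounds, (\ref{eq:dich}) lets us restrict attention to a message $e$ of positive probability. Let $s=\tlo(e)$ and $t=\thi(e)$. By (\ref{eq:mono}), its senders are the interval $[s,t]$ up to endpoints, so $w(e)=v(m(s,t))$. Lemma \ref{lem:pool} gives $v(t)-w(e)\le\delta$, and hence $w(e)-v(s)\le\kappa\delta$. This proves part 1.

For part 2, let $\eta=h/\sqrt\lambda$ and $A=\sqrt{\theta_H(\theta_H-\theta_L)}$. Then $K\subseteq[0,A\sqrt\lambda]$, so $\delta/\lambda\le(2A\eta+\eta^2)/\theta_L$. Also, $w(e)-v(\theta)=\lambda(\E[\theta|e]-\theta)$. For $\eta\le1$, part 1 therefore bounds the error by $\kappa(2A+1)\eta/\theta_L$. For $\eta>1$, the error is at most $\theta_H-\theta_L$.

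In any $\chi$-CSE, $\E[\theta|e]$ takes at most $N=|K|\le1+A/\eta$ values. The probability that $\theta$ lies within $x$ of one of them is at most $2Nf_{\max}x$. Therefore
\[
\E\big|\theta-\E[\theta|e]\big|\ge\int_0^\infty\max\{0,1-2Nf_{\max}x\}\,dx=\frac1{4Nf_{\max}}\ge\frac{\min\{1,\eta\}}{4f_{\max}(1+A)}.\quad\blacksquare
\]

\section{Additional Results}

\subsection*{The Definition of the Cursed Intuitive Criterion}

The cursed intuitive criterion requires $\nu(\cdot|e)$ to give no weight to types who would strictly lose from $e$ even at the highest wage. As usual, we impose no restriction when all types would lose. We take the highest wage to be $v(\theta_H)$, as \citet{lt} do in the proof of their Proposition 5.

Their displayed definition instead allows best responses to all beliefs, and hence the wage $\theta_H$. The distinction matters. Under that reading, with two types, $M=\R_+$ and $0<\chi<1$, every separating $\chi$-CSE outcome with
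\[
v(\theta_H)-v(\theta_L)\le c(e_H|\theta_L)\le\theta_H-v(\theta_L)
\]
survives. The low type is not excluded at any $e<e_H$, and no $e>e_H$ is profitable at a wage of at most $v(\theta_H)$. Since $v(\theta_H)<\theta_H$, there is a continuum of such outcomes. Their uniqueness result thus needs the reading used in its proof.

\subsection*{Examples: The Cursed Intuitive Criterion Does Not Suffice}

The first example follows the observation of \citet{ck} about three types. Let $\Theta=\{1,2,3\}$, $c(e|\theta)=e/\theta$ and $M=\R_+$. For any $y\in[1,2]$, let the types choose $0$, $\lambda y$ and $\lambda(y+2)$. Concentrate $\nu(\cdot|e)$ on type 1 for $e<\lambda y$, on type 2 for $\lambda y\le e<\lambda(y+2)$, and on type 3 otherwise. This is a $\chi$-CSE. Type 1 is excluded exactly when $e>2\lambda$, and types 2 and 3 exactly when $e>\lambda(y+2)$. So the whole continuum of outcomes survives.

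The second example has two types. In the three-message game of Section \ref{sec:experiment}, let $7/40<\chi<1/4$. The hybrid outcome survives, because both types would lose from $e=1$. Separation at $e=1$ also survives, because $40(1-\chi)>30$ means that the low type is not excluded at $e=\frac23$. The gap condition holds here, so Proposition \ref{prop:unique} would be false with the cursed intuitive criterion in place of the cursed D1 criterion. $\square$

\end{document}
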